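\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clconv}{cl\,conv}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Convex Hulls for Multi-Factor Fair Regression:\\ Strong Formulations and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair regression with $n$ factors, $m$ observations and $\ell$ thresholds couples a convex loss with $N=m\ell$ indicator variables. Deza, G\'omez and Atamt\"urk described the closed convex hull of this structure for one factor or one observation. We treat every fixed $n$ and determine the exponent of the best possible formulation size. The hull has an extended formulation of size $O(N^n)$, and size $O(N+\epsilon^{-n})$ suffices if the indicators may have average error $\epsilon$. Conversely, there are datasets on which the hull requires size $N^{n-o(1)}$ and error $\epsilon\ge 1/N$ requires size $(1/\epsilon)^{n-o(1)}$. These bounds are unconditional. They apply to formulations that combine semidefinite constraints of any order with arbitrary convex constraints of bounded dimension. They extend to the root gap of the training problem and to formulations in which the indicators are projected out.
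\end{abstract}

\section{Introduction}

A regression model that scores applicants is often required to give a protected group nearly the same distribution of scores as the whole population. This requirement, called demographic parity, is checked by counting the predictions that exceed given thresholds \cite{ADW}. Each count is a sum of step functions of the regression coefficients. Training is therefore a mixed-integer optimization (MIO) problem, and solving it depends on good convex relaxations.

Deza, G\'omez and Atamt\"urk \cite{DGA} showed that the loss and the indicators should be convexified together, and they found the hull when the loss has a scalar argument. For general data they intersect one such hull per observation. This leaves open how large a description of the joint hull must be, and how close to it a small formulation can come. We answer both questions for every fixed number of factors.

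\subsection{Problem Statement}

The data are $(\x_i,y_i,a_i)$, $i\in[m]$, with features $\x_i\in\R^n$, responses $y_i$, and attributes $a_i\in\{0,1\}$. There are $m_1$ protected observations ($a_i=1$), where $0<m_1<m$. The thresholds are $b_1<\dots<b_\ell$, and $N=m\ell$. The loss $\mathcal L(\cdot,y)$ is finite, nonnegative and convex. Put $f(\w)=\sum_i\mathcal L(\w^\top\x_i,y_i)$ and
\[
\X=\left\{(\w,\z,s)\in\R^n\times\{0,1\}^{m\times\ell}\times\R:\
\begin{array}{l} f(\w)\le s,\quad (\w^\top\x_i-b_j)z_{ij}\ge0,\\ (b_j-\w^\top\x_i)(1-z_{ij})\ge0\quad\text{for all }i,j\end{array}\right\}.
\]
For $m=n=1$ and $x_1=1$, this is the set $X$ of \cite{DGA}. The disparity at threshold $j$ is
\[
d_j(\z)=\frac1{m_1}\sum_{i:a_i=1}z_{ij}-\frac1m\sum_{i=1}^m z_{ij}.
\]
For $\lambda\ge0$, the regularized MIO models of \cite{DGA} are
\begin{equation}\label{FR}
\mathrm{opt}=\inf\{s+\lambda\Phi(\z):(\w,\z,s)\in\X\},
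\end{equation}
with $\Phi=\max_jd_j$ in the one-sided model (FR1) and $\Phi=\max_j|d_j|$ in the two-sided model (FR2).

\paragraph{Accuracy}
A convex set $Q\supseteq\X$ is an \emph{$\epsilon$-accurate relaxation} if for every $(\w,\z,s)\in Q$ there is $\z'$ such that
\[
(\w,\z',s)\in\clconv(\X)\quad\text{and}\quad \|\z-\z'\|_1\le\epsilon N .
\]
The norm is entrywise. No error is allowed in the coefficients or in the loss. For $\epsilon=0$ the condition says that $\conv(\X)\subseteq Q\subseteq\clconv(\X)$.

\paragraph{Size}
A \emph{formulation} of $Q$ with \emph{arity} $k$ and \emph{size} $R=R_1+R_2$ is a representation
\begin{equation}\label{model}
Q=\pi\big(\{\xi\in\mathcal A:\ \pi_r(\xi)\in S_r\ \text{ for } r\in[R_1],\quad B(\xi)\succeq0\}\big).
\end{equation}
Here $\mathcal A$ is an affine space of any finite dimension, the maps $\pi,\pi_r,B$ are affine, each $S_r\subseteq\R^k$ is an arbitrary convex set, and $B(\xi)$ is a symmetric matrix of order $R_2\ge0$. By convention $R_1\ge1$. Linear inequalities have arity one, and exponential and power cones have arity three. Second-order and semidefinite constraints of any dimension can be placed in diagonal blocks of $B$.

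Throughout, $\log$ is the binary logarithm and $\E$ is the uniform average over a finite set.

\subsection{Related work}

The closest result is Proposition~4 of \cite{DGA}, an extended formulation of $\clconv(X)$ of size $O(\ell)$. Merging the breakpoints $b_j/x_i$ gives a formulation of size $O(N)$ for one factor. Choi et al.\ \cite{CCGH} describe the hull of a rank-one quadratic with a sign indicator on each variable. Polynomial-size hulls are also known for functions of fixed rank whose indicators switch variables off \cite{HG,CFGHL}. In these sets each indicator has its own continuous variable, whereas in $\X$ many indicators depend on the same few variables. Our upper bound combines two classical tools: disjunctive programming \cite{Balas,CS} and cuttings of hyperplane arrangements \cite{CF,Mat}.

Lower bounds on formulation size rest on factorizations of slack matrices \cite{Yan,GPT}. Products of small cones are studied in \cite{FP,Sau}. Lee, Raghavendra and Steurer \cite{LRS} proved superpolynomial bounds for general semidefinite formulations of the cut polytope, using Grigoriev's knapsack theorem \cite{Gri}. Kothari and Lin \cite{KL} and Pelleriti and Pokutta \cite{PP} recently obtained nearly exponential and exponential bounds for constraint satisfaction and other combinatorial problems. These results concern other sets and do not determine the constant in the exponent. We know of no earlier bound showing that $\clconv(\X)$ needs more than linear size when $n=2$.

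\subsection{Contributions and Outline}

\paragraph{Contributions}
The main result is the following trade-off between size and accuracy.

\begin{theorem}\label{main}
Fix $n,k\ge1$. For $0\le\epsilon\le1/2$, let $K=\min\{N,1/\epsilon\}$, with $K=N$ if $\epsilon=0$.
\begin{enumerate}
\item[(a)] For all data, thresholds and losses, some $\epsilon$-accurate relaxation has a formulation of arity $n+2$ and size $O(N+K^n)$. For $\epsilon=0$, this relaxation equals $\clconv(\X)$.
\item[(b)] Let $b_j=j/\ell$. For all $m,\ell,\epsilon$ there are features $\x_1,\dots,\x_m$ such that, for every loss and all responses, every formulation of arity $k$ of an $\epsilon$-accurate relaxation has size at least $K^{n-o(1)}$. The term $o(1)$ tends to zero as $\min\{m,K\}\to\infty$.
\end{enumerate}
\end{theorem}

Thus the hull has worst-case size $(m\ell)^{n-o(1)}$, and the two bounds have the same exponent for every $\epsilon\le N^{-1/n}$. At the size $O(N)$ of the relaxation in \cite{DGA}, part (a) gives accuracy $N^{-1/n}$, and for $n\ge2$ part (b) shows that this exponent cannot be improved. The relaxation in \cite{DGA} itself can have error $1/2$, even with one factor.

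Most of the work is in part (b). Its main idea is that a linear model with small integer features can compute the residues of a large integer. The indicators then contain a Chinese remainder code with almost as many codewords as there are cells in the arrangement of thresholds.

\paragraph{Outline}
Part (a) is proved in \S\ref{sec:upper} and part (b) in \S\ref{sec:lower}. In \S\ref{sec:ext} we extend the lower bound to root gaps, to formulations without indicators, and to a growing number of factors.

\section{Convex formulations for multi-factor fair regression}\label{sec:upper}

We first show what is lost by convexifying each observation separately, and then give a joint formulation.

\subsection{The observation-wise relaxation}\label{sec:basic}

The relaxation in \cite[Corollary~1]{DGA} requires $(\w^\top\x_i,\z_i,s_i)$ to lie in the single-observation hull for each $i$. To compare it with $\X$, add $s\ge\sum_is_i$.

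Take least squares with $n=\ell=b_1=1$ and $m$ even. Let half of the observations be $(x,y,a)=(2,0,1)$ and the other half $(1,0,0)$. On $\X$, if an unprotected indicator equals one, then $w\ge1$ and all protected indicators equal one. Hence $d_1\ge0$ on $\clconv(\X)$, and $\mathrm{opt}=0$.

For $0<p<1$, the prediction $0$ is the average of $1$ and $-p/(1-p)$ with weights $p$ and $1-p$. The observation-wise relaxation therefore contains the point with $w=0$, protected indicators $0$, unprotected indicators $p$, and $s=\frac m2\cdot\frac p{1-p}$. At this point $d_1=-p/2$. Since $|d_1(\z)-d_1(\z')|\le\|\z-\z'\|_1/m$, the relaxation is not $\epsilon$-accurate for any $\epsilon<1/2$. Its bound for (FR1) is negative when $\lambda>m$. In particular, the single-factor hull in \cite{DGA} does require merging the breakpoints.

\subsection{A strong joint relaxation}

A \emph{cover} is a finite family $\F$ of relative interiors of nonempty polyhedra whose union is $\R^n$. On each $F\in\F$, the function $\w^\top\x_i-b_j$ is positive, is negative, vanishes identically, or takes both signs. In the last case the pair $(i,j)$ \emph{crosses} $F$. Let $\F_{ij}^+$ and $\F_{ij}^-$ consist of the members on which the function is positive and negative, respectively.

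Write $\operatorname{cl}F=\{\w:\bm A_F\w\le\bm\beta_F\}$, and let $Q(\F)$ be the projection onto $(\w,\z,s)$ of
\begin{subequations}\label{form}
\begin{align}
&(1,\w,s)=\sum_{F\in\F}(\alpha_F,\w_F,s_F),\label{f1}\\
&\alpha_F\ge0,\quad \bm A_F\w_F\le\alpha_F\bm\beta_F,\quad \alpha_Ff(\w_F/\alpha_F)\le s_F,&&F\in\F,\label{f2}\\
&\sum_{F\in\F_{ij}^+}\alpha_F\le z_{ij}\le1-\sum_{F\in\F_{ij}^-}\alpha_F,&&i\in[m],\ j\in[\ell].\label{f3}
\end{align}
\end{subequations}
We use the closed perspective, which at $\alpha_F=0$ is the recession function of $f$. The formulation has arity $n+2$ and size $|\F|+2N$. It makes no copies of $\z$, and it needs no general position assumption.

\begin{proposition}[Validity and accuracy]\label{prop:acc}
The set $Q(\F)$ is closed and convex and contains $\X$. If every $F\in\F$ is crossed by at most $\epsilon N$ pairs, then $Q(\F)$ is $\epsilon$-accurate. If no pair crosses any member, then $Q(\F)=\clconv(\X)$.
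\end{proposition}

\begin{proof}
\noindent$\bullet$ \textbf{Validity.} Convexity is clear. Given $(\w,\z,s)\in\X$, choose $F\ni\w$, set $(\alpha_F,\w_F,s_F)=(1,\w,s)$, and set all other triples to zero. Then \eqref{form} holds.

\noindent$\bullet$ \textbf{Accuracy.} Take a solution of \eqref{form}. By \eqref{f3}, there are $\theta_{ij}\in[0,1]$ with
\[
z_{ij}=\sum_{F\in\F^+_{ij}}\alpha_F+\theta_{ij}\sum_{F\notin\F^+_{ij}\cup\F^-_{ij}}\alpha_F .
\]
If $\alpha_F>0$, let $\hat\w_F=\w_F/\alpha_F\in\operatorname{cl}F$. Define $z^F_{ij}$ to be $1$, $0$ or $\theta_{ij}$ when $\w^\top\x_i-b_j$ is positive, negative or identically zero on $F$, respectively. For a crossing pair, let $z^F_{ij}$ be the indicator of $\hat\w_F^\top\x_i>b_j$. Fractional entries occur only at ties, where both binary values are feasible. Hence $(\hat\w_F,\z^F,s_F/\alpha_F)\in\conv(\X)$. Put $\z'=\sum_{\alpha_F>0}\alpha_F\z^F$. Only crossing pairs contribute to $\z-\z'$, so $\|\z-\z'\|_1\le\sum_F\alpha_F\,\epsilon N=\epsilon N$.

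If $\alpha_F=0$, then $(\w_F,s_F)$ is a recession direction of the epigraph of $f$. For each $\tau>0$ there is thus a binary $\z^\tau$ with $(\tau\w_F,\z^\tau,f(\bm0)+\tau s_F)\in\X$. Dividing by $\tau\to\infty$ shows that $(\w_F,\bm0,s_F)$ is a recession direction of $\clconv(\X)$. Summing over $F$ gives $(\w,\z',s)\in\clconv(\X)$.

\noindent$\bullet$ \textbf{Closedness.} We use the following criterion \cite[\S1.5]{BNO}. Let $\mathcal C$ be closed and convex, $P$ a polyhedron, and $\pi$ linear. If every common recession direction of $\mathcal C$ and $P$ in $\ker\pi$ lies in the lineality space of $\mathcal C$, then $\pi(\mathcal C\cap P)$ is closed.

Let $\mathcal K$ be the epigraph of the closed perspective of $f$, a closed convex cone. Take $\mathcal C=\mathcal K^{\F}\times\R^N$, let $P$ be given by the linear constraints on the triples and on $\z$, and let $\pi$ return $(\sum_F\w_F,\z,\sum_Fs_F)$. A direction as in the criterion has $\z=\bm0$ and consists of triples in $\mathcal K$ with sum zero. The negative of each triple is the sum of the others and so lies in $\mathcal K$. Hence $Q(\F)$ is closed. The last assertion follows by taking $\epsilon=0$.
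\end{proof}

Small covers come from the weighted cutting lemma \cite{CF,Mat}. For fixed $n$, any $r\ge1$, and any finite family of hyperplanes with nonnegative weights, it states that $\R^n$ is a union of $O(r^n)$ full-dimensional polyhedra with two properties. Each is an intersection of at most $n+1$ halfspaces, and the hyperplanes that meet its interior carry at most a fraction $1/r$ of the total weight.

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Give weight one to each pair $(i,j)$ with $\x_i\ne\bm0$. The other pairs never cross a set. Apply the cutting lemma with $r=K$. If $\epsilon<1/N$, then at most one hyperplane meets the interior of each polyhedron, and we split the polyhedron along it. Let $\F$ consist of the relative interiors of all nonempty faces of the resulting polyhedra. Then $|\F|=O(K^n)$. If a pair crosses a face, its hyperplane meets the interior of the polyhedron. So each member is crossed by at most $\epsilon N$ pairs, and Proposition~\ref{prop:acc} applies.
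\end{proof}

The penalty $\Phi$ is nonlinear in general, so minimizing over the hull need not solve \eqref{FR}. The remedy is to attach the penalty to the members of the cover. Let $t_F$ be the minimum of $\Phi(\z)$ over binary $\z$ with $z_{ij}=1$ whenever $F\in\F^+_{ij}$ and $z_{ij}=0$ whenever $F\in\F^-_{ij}$.

\begin{corollary}[Convex formulation of fair regression]\label{cor:fr}
For $0\le\epsilon\le1$ there is a cover with $O(\min\{N,\ell/\epsilon\}^n)$ members such that the infimum of $s+\lambda\sum_Ft_F\alpha_F$ subject to \eqref{f1}--\eqref{f2} lies in $[\mathrm{opt}-\lambda\epsilon,\mathrm{opt}]$.
\end{corollary}

\begin{proof}
Give $(i,j)$ the weight $|a_i/m_1-1/m|$. The total weight is at most $2\ell$. Use the cover without crossings if $N\le\ell/\epsilon$, and the cutting lemma with $r=2\ell/\epsilon$ otherwise. The pairs crossing any member then have weight at most $\epsilon$.

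The validity argument shows that the infimum is at most $\mathrm{opt}$. For $\w\in\operatorname{cl}F$, take the minimizer that defines $t_F$ and correct it on the crossing pairs. This gives $(\w,\z,f(\w))\in\X$ with $\Phi(\z)\le t_F+\epsilon$. Hence $s_F+\lambda t_F\alpha_F\ge\alpha_F(\mathrm{opt}-\lambda\epsilon)$ when $\alpha_F>0$. The same holds when $\alpha_F=0$, because $f\ge0$. Now sum over $F$.
\end{proof}

\begin{remark}
Size counts constraints, and the rows \eqref{f3} may be dense. For least squares, \eqref{f2} consists of $O(n)$ linear inequalities and one second-order cone of dimension $O(n)$, so the formulation is conic quadratic. For logistic loss it still has arity $n+2$, but its standard conic representation uses $O(m)$ exponential cones. Intersecting $Q(\F)$ for $\epsilon=N^{-1/n}$ with the relaxation of \cite{DGA} gives an $N^{-1/n}$-accurate relaxation of size $O(N)$ that is never weaker than theirs.
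\end{remark}

\section{Lower bounds on the formulation size}\label{sec:lower}

In \S\ref{sec:criterion} we give a condition on a family of valid inequalities that forces every formulation to be large. In \S\ref{sec:ineq} we construct such inequalities for $\X$, and in \S\ref{sec:data} we choose the data.

\subsection{A criterion for large formulations}\label{sec:criterion}

Let $M=2c+1\ge3$. There is a symmetric function $D:\{-1,1\}^M\to\R$ such that
\begin{equation}\label{D}
\E D=1,\qquad \E\Big[D(\sigma)\Big(\sum_u\sigma_u\Big)^2\Big]=0,\qquad |D|\le M,\qquad \E[D\phi^2]\ge0\ \text{ if }\deg\phi\le c.
\end{equation}
The last property is Grigoriev's theorem \cite{Gri}. The Appendix states it and derives the other three. For $\sigma\in\{-1,1\}^U$ and $I\subseteq U$, write $\sigma(I)=\sum_{u\in I}\sigma_u$, and let $\sigma_I$ be the restriction of $\sigma$ to $I$.

The next proposition adapts the method of \cite{LRS}, from which we take the test matrix $\Lambda$ and the splitting of Fourier expansions. To keep the full exponent, we discard the points at which the factorization is large. Trace powers replace the entropy maximization of \cite{LRS}, and nets handle the constraints $S_r$.

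\begin{proposition}\label{prop:crit}
Let $\Omega$ and $U$ be finite sets with $|\Omega|\ge2$. Let $I_\omega\subseteq U$, $\omega\in\Omega$, satisfy $|I_\omega|=M$ and $|I_\omega\cap I_{\omega'}|\le c$ for $\omega\ne\omega'$. Let $Q$ have a formulation of arity $k$ and size $R$, and let $\bm u_\omega\in Q$ for $\omega\in\Omega$. Suppose that for every $\sigma\in\{-1,1\}^U$ there is an affine function $g_\sigma$, nonnegative on $Q$, with
\begin{equation}\label{slack}
\Big|g_\sigma(\bm u_\omega)-\big(\sigma(I_\omega)^2-\tfrac12\big)\Big|\le\frac1{16M},\qquad\omega\in\Omega .
\end{equation}
Then $R\ge|\Omega|\,(Mk\log|\Omega|)^{-C_1M}$, where $C_1$ is an absolute constant.
\end{proposition}

\begin{proof}
We may assume $R\le|\Omega|$.

\smallskip\noindent$\bullet$ \textbf{Step 1: dual certificates.}
Choose a feasible preimage $\xi_\omega$ of each $\bm u_\omega$ in \eqref{model}, and let $\bar\xi=\E_\omega\xi_\omega$. Replace $\mathcal A$ by the affine hull of the $\xi_\omega$, and $S_r$ by the polytope $\conv\{\pi_r(\xi_\omega):\omega\in\Omega\}$. This only shrinks the feasible set. On $\mathcal A$, constraint $r$ is now given by the facet inequalities of this polytope, and they are strict at $\bar\xi$. Every $B(\xi)$ with $\xi\in\mathcal A$ vanishes on the kernel of $B(\bar\xi)$. After removing this kernel and applying a congruence, we may assume that $B(\bar\xi)$ is the identity $\mathrm{Id}$.

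The system is now strictly feasible. Conic duality gives, for each $\sigma$,
\begin{equation}\label{cert}
g_\sigma(\bm u_\omega)=\tr\big(A'_\sigma B(\xi_\omega)\big)+\sum_{r=1}^{R_1}\phi_{r,\sigma}(\omega),\qquad A'_\sigma\succeq0,\quad 0\le\phi_{r,\sigma}\in V_r.
\end{equation}
Here $V_r\subseteq\R^\Omega$ is the space of affine functions of $\pi_r(\xi_\omega)$, so $\dim V_r\le k+1$. The nonnegative constant in the dual certificate is included in $\phi_{1,\sigma}$.

\smallskip\noindent$\bullet$ \textbf{Step 2: a single matrix factorization.}
Give $V_r$ the norm $\E_\omega|\phi(\omega)|$. By the volume bound, the set $\{\phi\in V_r:\phi\ge0,\ \E\phi=1\}$ contains a net of radius $1/(16M^3)$ with at most $(48M^3)^{k+1}$ elements. By Auerbach's lemma, $V_r$ has a basis of unit vectors in which every unit vector has coordinates in $[-1,1]$. Let $\psi_r$ be the sum of the absolute values of these basis functions. Then $\E\psi_r\le k+1$, and every element of the net is pointwise at most $\psi_r$.

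Let $B_\omega$ be block diagonal, with the block $B(\xi_\omega)$ and one scalar block $\phi(\omega)$ for each element $\phi$ of each net. Its order $\nu$ is at most $R(48M^3)^{k+1}$, and
\[
B_\omega\succeq0,\qquad \E_\omega B_\omega=\mathrm{Id},\qquad \|B_\omega\|\le\tr B(\xi_\omega)+\sum_r\psi_r(\omega),
\]
where $\|\cdot\|$ is the operator norm. The last bound has average at most $R(k+1)$. By Markov's inequality, the set
\[
\Omega'=\{\omega:\|B_\omega\|\le\beta\},\qquad\beta=2R(k+1),
\]
contains at least half of $\Omega$.

In \eqref{cert}, replace each nonzero $\phi_{r,\sigma}$ by $\E\phi_{r,\sigma}$ times the net element nearest to $\phi_{r,\sigma}/\E\phi_{r,\sigma}$. The result has the form $\tr(A_\sigma B_\omega)$, with $A_\sigma\succeq0$ and $\tr A_\sigma=\E_\omega g_\sigma(\bm u_\omega)\le M^2$. The replacement has mean absolute error at most $M^2/(16M^3)$. Together with \eqref{slack}, this gives
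\begin{equation}\label{approx}
\E_\omega\Big|\tr(A_\sigma B_\omega)-\big(\sigma(I_\omega)^2-\tfrac12\big)\Big|\le\frac1{8M}.
\end{equation}

\smallskip\noindent$\bullet$ \textbf{Step 3: a lower bound on moments.}
Define
\[
\Lambda(\sigma)=\frac1{|\Omega|}\sum_{\omega\in\Omega'}D(\sigma_{I_\omega})B_\omega,\qquad Y(\sigma)=\mathrm{Id}-\frac{\Lambda(\sigma)}M,\qquad \mu_t=\E_\sigma\tr Y(\sigma)^t .
\]
We have $Y\succeq0$, because $D\le M$ and $\E_\omega B_\omega=\mathrm{Id}$. By \eqref{D} and \eqref{approx},
\[
\E_\sigma\tr\big(A_\sigma\Lambda(\sigma)\big)\le-\frac{|\Omega'|}{2|\Omega|}+\frac18\le-\frac18 .
\]
On the other hand, $-\tr(A_\sigma\Lambda)/M=\tr(A_\sigma(Y-\mathrm{Id}))\le M^2\max\{0,\|Y\|-1\}$. Hence $\E_\sigma\max\{1,\|Y\|\}\ge1+\theta$, where $\theta=1/(8M^3)$. Fix $p=\lfloor\ln(2\nu)/\theta\rfloor+1$. Jensen's inequality gives
\begin{equation}\label{momlow}
1+\mu_{2p}\ge(1+\theta)^{2p}.
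\end{equation}

\smallskip\noindent$\bullet$ \textbf{Step 4: an upper bound on moments.}
The symmetric matrix $P=Y^p$ has degree at most $T=pM$ in $\sigma$. Expand it as $P(\sigma)=\sum_{|J|\le T}P_J\prod_{u\in J}\sigma_u$. By Parseval's identity, $\sum_J\|P_J\|_{\rm F}^2=\mu_{2p}$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. For each $\omega$ write $P=P^{\rm lo}_\omega+P^{\rm hi}_\omega$, where $P^{\rm hi}_\omega$ collects the terms with $|J\cap I_\omega|>c$.

For a family $Z=(Z_\omega(\sigma))$ of matrices, define the seminorm
\[
\|Z\|_*^2=\frac1{|\Omega|}\sum_{\omega\in\Omega'}\E_\sigma\|B_\omega^{1/2}Z_\omega(\sigma)\|_{\rm F}^2 .
\]
Parseval's identity and $\E_\omega B_\omega=\mathrm{Id}$ give $\|P^{\rm lo}\|_*^2\le\|P\|_*^2\le\mu_{2p}$. A set of $c+1$ elements lies in at most one $I_\omega$. So a given $J$ occurs in $P^{\rm hi}_\omega$ for at most $T^{c+1}$ values of $\omega$, and
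\[
\|P^{\rm hi}\|_*^2\le\delta^2\mu_{2p},\qquad\text{where }\delta=\big(\beta T^{c+1}/|\Omega|\big)^{1/2}.
\]

Once $\sigma$ is fixed outside $I_\omega$, every entry of $B_\omega^{1/2}P_\omega^{\rm lo}$ has degree at most $c$. Thus \eqref{D} gives $\E_\sigma[D(\sigma_{I_\omega})\|B_\omega^{1/2}P^{\rm lo}_\omega\|_{\rm F}^2]\ge0$. Subtracting these terms, and then using $|D|\le M$ and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\E_\sigma\tr(P\Lambda P)
&\ge\frac1{|\Omega|}\sum_{\omega\in\Omega'}\E_\sigma\Big[D(\sigma_{I_\omega})\big(\|B_\omega^{1/2}P\|_{\rm F}^2-\|B_\omega^{1/2}P_\omega^{\rm lo}\|_{\rm F}^2\big)\Big]\\
&\ge-M\,\|P^{\rm hi}\|_*\,\|P+P^{\rm lo}\|_*\ \ge\ -2M\delta\mu_{2p}.
\end{align*}
Therefore $\mu_{2p+1}=\E_\sigma\tr(PYP)\le(1+2\delta)\mu_{2p}$. H\"older's inequality, applied to the eigenvalues of $Y$, gives $\mu_{2p}^{2p+1}\le\nu\,\mu_{2p+1}^{2p}$. It follows that
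\begin{equation}\label{momup}
\mu_{2p}\le\nu(1+2\delta)^{2p}.
\end{equation}

\smallskip\noindent$\bullet$ \textbf{Step 5: comparison.}
Suppose that $\delta\le\theta/8$. Then $(1+\theta)/(1+2\delta)\ge e^{\theta/2}$, and \eqref{momlow}--\eqref{momup} give $e^{p\theta}\le2\nu$. This contradicts the choice of $p$. Hence $\delta>\theta/8$, that is,
\[
2R(k+1)T^{c+1}>\frac{|\Omega|}{4096M^6}.
\]
Since $\nu\le|\Omega|(48M^3)^{k+1}$, we have $T=O(M^5k\log|\Omega|)$ with an absolute constant. The claim follows.
\end{proof}

\subsection{Valid inequalities from residues}\label{sec:ineq}

Let $h\ge1$ be an integer, and put $c=hn$ and $M=2c+1\le3hn$. For an integer $q\ge M$, put
\[
L=q^h,\qquad H=48nq^4,\qquad \Omega=\{W+1,\dots,W+L\}^n,
\]
where the integer $W\ge L$ will be chosen later. Let $\mathcal P$ consist of the $(q+1)$-th through the $(q+M)$-th primes. The $t$-th prime is at most $t^2$ for $t\ge2$, so $q<p\le4q^2$ for all $p\in\mathcal P$.

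\paragraph{The set system}
For $\omega\in\Omega$, let $\bar\omega=\sum_{t=1}^n\omega_tL^{t-1}$, and define
\[
U=\{(p,r):p\in\mathcal P,\ 0\le r<p\},\qquad I_\omega=\{(p,\ \bar\omega\bmod p):p\in\mathcal P\}.
\]
This is a Chinese remainder code, as in \cite{GRS}. If $\omega\ne\omega'$, then $0<|\bar\omega-\bar\omega'|<L^n=q^c$. Fewer than $c$ primes of $\mathcal P$ can divide this difference, so $|I_\omega\cap I_{\omega'}|\le c$.

\paragraph{Directions}
For $p<p'$ in $\mathcal P$, let $\bv^{pp'}\in\mathbb Z_{\ge0}^n$ have entries $L^{t-1}\bmod pp'$, $t\in[n]$. Then
\begin{equation}\label{res}
1\le\|\bv^{pp'}\|_1\le H/3\qquad\text{and}\qquad\omega^\top\bv^{pp'}\equiv\bar\omega\pmod{pp'}.
\end{equation}
A single prediction with small coefficients thus reveals two symbols of the codeword. The \emph{directions} are the vectors $\bv^{pp'}$ and $H\bm e_1,\dots,H\bm e_n$, kept as separate items even if some coincide. There are $\binom M2+n<M^2$ of them.

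For a direction $\bv$, let $Z_{\bv}=\{W\|\bv\|_1+1,\dots,(W+L)\|\bv\|_1\}$. This set contains $\omega^\top\bv$ for every $\omega\in\Omega$. The \emph{windows} of $\bv$ are the intervals $[\kappa-\frac23,\kappa-\frac13]$ with $\kappa\in Z_{\bv}\cup(Z_{\bv}+1)$.

\paragraph{Reading the indicators}
Suppose that each direction $\bv$ has its own group of observations, with features $\x_i=\bv/\eta_i$ for some $\eta_i>0$. Then $z_{ij}$ compares $\w^\top\bv$ with the \emph{cut point} $\eta_ib_j$. Suppose also that every window of $\bv$ contains at least $\rho\ge1$ cut points of its group. Select $\rho$ of them in the window indexed by $\kappa$, and let $\zeta_{\bv,\kappa}(\z)$ be the average of the corresponding indicators. Put
\[
\chi_{\bv,\kappa}=\zeta_{\bv,\kappa}-\zeta_{\bv,\kappa+1},\qquad\kappa\in Z_{\bv}.
\]
For $\sigma\in\{-1,1\}^U$, write $\sigma_{p,\kappa}$ for the entry indexed by $(p,\kappa\bmod p)$, and define
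\begin{equation}\label{G}
G_\sigma(\z)=M-1+2\sum_{p<p'}\ \sum_{\kappa\in Z_{\bv^{pp'}}}\sigma_{p,\kappa}\,\sigma_{p',\kappa}\,\chi_{\bv^{pp'},\kappa}(\z)
+M^2\sum_{t=1}^n\Big(1-\sum_{u=W+1}^{W+L}\chi_{H\bm e_t,Hu}(\z)\Big).
\end{equation}
The last sum penalizes coefficient vectors that are not close to $\Omega$.

\begin{proposition}[Validity]\label{prop:valid}
Every $(\w,\z,s)\in\X$ satisfies $G_\sigma(\z)\ge0$. If $\w=\omega\in\Omega$, then $G_\sigma(\z)=\sigma(I_\omega)^2-1$. The coefficients of the indicators in $G_\sigma$ sum to zero and have absolute value at most $\Gamma=M^2/\rho$.
\end{proposition}

\begin{proof}
The following facts hold on $\X$ for each direction $\bv$.
\begin{enumerate}
\item[(i)] $\chi_{\bv,\kappa}\ge0$ and $\sum_\kappa\chi_{\bv,\kappa}\le1$. Indeed, an indicator equal to one forces all indicators with smaller cut points to equal one, and the sum telescopes.
\item[(ii)] If $\chi_{\bv,\kappa}>0$, then $\zeta_{\bv,\kappa}>0$ and $\zeta_{\bv,\kappa+1}<1$, so $|\w^\top\bv-\kappa|\le2/3$.
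\item[(iii)] If $|\w^\top\bv-\kappa|<1/3$, then $\zeta_{\bv,\kappa}=1$ and $\zeta_{\bv,\kappa+1}=0$. So $\chi_{\bv,\kappa}=1$ and all other $\chi_{\bv,\kappa'}$ vanish.
\end{enumerate}
By (i), each of the $n$ penalty terms in \eqref{G} is nonnegative, and the rest of \eqref{G} is at least $M-1-M(M-1)>-M^2$.

\noindent$\bullet$ \textbf{Case 1: for some $t$, all $\chi_{H\bm e_t,Hu}$ in \eqref{G} vanish.} The corresponding penalty is $M^2$, so $G_\sigma\ge0$.

\noindent$\bullet$ \textbf{Case 2: there is $\omega\in\Omega$ with $\chi_{H\bm e_t,H\omega_t}>0$ for all $t$.} By (ii), $\|\w-\omega\|_\infty\le2/(3H)$. By \eqref{res}, $|(\w-\omega)^\top\bv^{pp'}|\le2/9$ for all $p<p'$. By (iii) and \eqref{res}, the part of \eqref{G} before the penalty equals
\[
M-1+2\sum_{p<p'}\sigma_{p,\bar\omega}\,\sigma_{p',\bar\omega}=\sigma(I_\omega)^2-1 .
\]
This is nonnegative because $M$ is odd.

If $\w=\omega\in\Omega$, then (iii) shows that Case 2 applies and that the penalty is zero. Finally, each indicator occurs in at most one $\zeta_{\bv,\kappa}$, whose coefficient has absolute value at most $\max\{4,M^2\}=M^2$. The coefficients in each $\chi_{\bv,\kappa}$ sum to zero.
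\end{proof}

\subsection{Datasets that require large formulations}\label{sec:data}

For $K\ge2$ and a sufficiently large absolute constant $C$, define
\[
\Psi(K)=\left(\frac{K^{1-25/h}}{(2hnk\log K)^{Ch}}\right)^{n}.
\]

\begin{proposition}\label{prop:lower}
Let $n,h,k,\ell\ge1$, $m\ge9h^2n^2$, $b_j=j/\ell$, $0\le\epsilon\le1/2$, and $K=\min\{N,1/\epsilon\}$. There are features such that, for every loss and all responses, every formulation of arity $k$ of an $\epsilon$-accurate relaxation has size at least $\Psi(K)$.
\end{proposition}

\begin{proof}
Take $q=\lfloor K^{1/(h+25)}\rfloor$. If $q<M$, then $K<(3hn)^{26h}$, so $\Psi(K)\le1$ for $C\ge52$ and there is nothing to prove. Assume $q\ge M$, and use \S\ref{sec:ineq} with $W=L$.

\smallskip\noindent$\bullet$ \textbf{The features.}
Give each direction $\bar m=\lfloor m/M^2\rfloor\ge m/(2M^2)$ observations. The remaining observations have $\x_i=\bm0$. For a direction $\bv$, put $A=L\|\bv\|_1\le LH$ and $j_0=\lceil\ell/3\rceil$. Choose the scale factors in its group to be $(A\ell/j_0)(1+2r/(\bar mj_0))$, $r=0,\dots,\bar m-1$. The cut points are then
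\[
\tau_{r,j}=\frac{Aj}{j_0}\Big(1+\frac{2r}{\bar mj_0}\Big).
\]

All windows of $\bv$ lie in $[A,3A)$. For $\tau$ in this interval, let $j=\min\{\ell,\lfloor\tau j_0/A\rfloor\}$, so that $j\ge j_0$. Since $3j_0\le\ell+2$,
\[
\tau_{0,j}\le\tau<A(j+2)/j_0\le\tau_{\bar m,j},
\]
where $\tau_{\bar m,j}$ is given by the same formula. Consecutive values of $\tau_{r,j}$ differ by $2Aj/(\bar mj_0^2)\le18A/(\bar m\ell)$. So there is a cut point in $(\tau-18A/(\bar m\ell),\tau]$, and every window contains at least $\lfloor\bar m\ell/(54A)\rfloor$ cut points. We may therefore take $\rho=\lfloor N/(108M^2LH)\rfloor$.

Since $q\ge M\ge\max\{3,n\}$, we have $108M^2LH=5184\,nM^2q^{h+4}\le q^{h+15}$. Also $N\ge K\ge q^{h+25}$ and $\epsilon\le1/K$. Hence $\rho\ge N/q^{h+16}\ge q^9$, and
\begin{equation}\label{small}
\epsilon N\Gamma\le\epsilon q^{h+18}\le\frac14,\qquad 2M^2\Gamma\le\frac2{q^5}\le\frac1{16M}.
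\end{equation}

\smallskip\noindent$\bullet$ \textbf{The bound.}
Let $Q$ be $\epsilon$-accurate. By Proposition~\ref{prop:valid}, $G_\sigma\ge0$ on $\clconv(\X)$, and so $G_\sigma\ge-\epsilon N\Gamma\ge-1/4$ on $Q$. For each $\omega\in\Omega$, choose $\bm u_\omega=(\omega,\z,f(\omega))\in\X$. The functions $g_\sigma=G_\sigma+1/2$ are nonnegative on $Q$ and satisfy \eqref{slack} with no error. We have $|\Omega|=q^{hn}\le K^n$ and $M\le3hn$, so Proposition~\ref{prop:crit} gives
\begin{equation}\label{final}
R\ge\left(\frac{q^h}{(3hn^2k\log K)^{3C_1h}}\right)^n\ge2\Psi(K).
\end{equation}
The second inequality holds for $C\ge6C_1+2$, because $q^h\ge2^{-h}K^{1-25/h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
For large $m$ and $K$, apply Proposition~\ref{prop:lower} with
\[
h=\Big\lfloor\min\Big\{\sqrt m/(3n),\ \sqrt{\log K/\log\log K}\Big\}\Big\rfloor .
\]
Then $h\to\infty$ and $h\log(2hnk\log K)=o(\log K)$, so $\Psi(K)=K^{n-o(1)}$.
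\end{proof}

\begin{remark}
If $m\ge9n^2\log K$, this choice gives the bound $K^n/2^{O(\sqrt{\log K\log\log K})}$. Taking $h$ constant instead shows that, for every $\delta>0$, a number of observations that depends only on $n$ and $\delta$ already forces the hull to have size at least $\ell^{\,n-\delta}$ for large $\ell$.
\end{remark}

\section{Comparisons and extensions}\label{sec:ext}

A relaxation might bound the training objective well while approximating the hull poorly. A formulation might also shrink once the indicators are eliminated. We show that the exponent $n$ persists in both settings, for one threshold in \S\ref{sec:gap} and for many thresholds in \S\ref{sec:agg}.

\subsection{Fair classification metrics}\label{sec:gap}

Let $\ell=1$, $b_1=1$, and let $m$ be even. Call $\bm a$ \emph{balanced} if $m_1=m/2$. In that case $d_1(\z)=\frac1m\sum_i(2a_i-1)z_{i1}$. As in \cite{DGA}, consider a convex relaxation $Q\supseteq\X$ that is built without the attributes $\bm a$, which enter only through $d_1$. Its \emph{root gap} for (FR1) is $\mathrm{opt}-\inf_Q(s+\lambda d_1)$.

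An $\epsilon$-accurate relaxation has root gap at most $\lambda\epsilon$ for all balanced $\bm a$ and all $\lambda$. Theorem~\ref{main}(a) achieves this with size $O(m+K^n)$, and the exponent is again optimal.

\begin{proposition}\label{prop:gap}
Take the features of Proposition~\ref{prop:lower} with $\ell=1$ and $m$ even. Suppose that a convex set $Q\supseteq\X$ has root gap at most $\lambda\epsilon$ for all balanced $\bm a$ and all $\lambda>0$. Then every formulation of $Q$ of arity $k$ has size at least $\Psi(K)$.
\end{proposition}

\begin{proof}
As before, assume $q\ge M$. Let $\bar s=\max_{\omega\in\Omega}f(\omega)$ and $Q'=Q\cap\{s\le\bar s\}$. This adds one constraint, and $Q'$ contains every $\bm u_\omega$. Since $f\ge0$, every point of $Q'$ satisfies $\bar s+\lambda d_1(\z)\ge\lambda\min_\X d_1-\lambda\epsilon$. Letting $\lambda\to\infty$ gives
\begin{equation}\label{dgap}
d_1\ge\min_\X d_1-\epsilon\quad\text{on }Q',\text{ for every balanced }\bm a .
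\end{equation}

Fix $\sigma$ and write $G_\sigma(\z)=\gamma_0+\sum_i\gamma_iz_{i1}$. Order the observations group by group, and by increasing cut point within each group. Since $|\gamma_i|\le\Gamma$, we can choose $a_1,a_2,\dots$ in turn so that all partial sums of $2a_i-1-\gamma_i/\Gamma$ lie in $(-1,1]$. The full sum is the even integer $\sum_i(2a_i-1)$, because $\sum_{i\ge1}\gamma_i=0$. It is therefore zero, and $\bm a$ is balanced.

The cut points within a group are distinct. So at a point of $\X$, the indicators equal to one form an initial segment of each group, and observations with $\x_i=\bm0$ have indicator zero. Each segment contributes less than $2$ in absolute value to $\sum_i(2a_i-1-\gamma_i/\Gamma)z_{i1}$. Thus $\tilde G_\sigma=\gamma_0+\Gamma m\,d_1$ satisfies
\[
|\tilde G_\sigma-G_\sigma|\le2M^2\Gamma\le\frac1{16M}\quad\text{on }\X .
\]
By \eqref{dgap} and \eqref{small}, $\tilde G_\sigma\ge-\frac1{16M}-\frac14\ge-\frac12$ on $Q'$. Proposition~\ref{prop:crit} applies to $Q'$ with $g_\sigma=\tilde G_\sigma+1/2$. As in \eqref{final}, $R+1\ge2\Psi(K)$, and so $R\ge\Psi(K)$.
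\end{proof}

\subsection{Formulations without indicators}\label{sec:agg}

Problem \eqref{FR} depends on $\z$ only through $\bm d(\z)=(d_1(\z),\dots,d_\ell(\z))$. Let
\[
\X^d=\{(\w,\bm d(\z),s):(\w,\z,s)\in\X\}.
\]
Formulations for this set may use all of the data, including $\bm a$. For fixed $m$ and $n$, projecting \eqref{form} gives a set between $\conv(\X^d)$ and its closure, with size $O(\ell^n)$.

\begin{proposition}\label{prop:agg}
Let $m\ge9h^2n^2$, $\ell\ge2$ and $b_j=j/\ell$. There is a least squares dataset for which every formulation of arity $k$ of a set $Q$ with $\conv(\X^d)\subseteq Q\subseteq\clconv(\X^d)$ has size at least $\Psi(\ell)$.
\end{proposition}

\begin{proof}
Take $q=\lfloor\ell^{1/(h+25)}\rfloor$, and assume $q\ge M$ as before. Use \S\ref{sec:ineq} with $W=8M^7L$, and list the directions as $\bv^1,\dots,\bv^{m_1}$, where $m_1<M^2$. For $i\le m_1$, set
\[
a_i=1,\qquad y_i=i/M^2,\qquad\eta_i=W\|\bv^i\|_1/y_i,\qquad\x_i=\bv^i/\eta_i .
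\]
All other observations are $(\bm0,0,0)$. Their indicators vanish on $\X$, so the count $N_j=\sum_iz_{ij}$ equals $d_j/(1/m_1-1/m)$ there.

After division by $\eta_i$, each window of $\bv^i$ lies in $[y_i,y_i+2L/W]\subset(0,1]$. Its length is then $1/(3\eta_i)\ge1/\ell$, since $3\eta_i\le1152\,nM^9q^{h+4}\le q^{h+21}$. It therefore contains a threshold, and we may take $\rho=1$. Each $\chi_{\bv^i,\kappa}$ has the form $z_{ij}-z_{ij'}$, with $y_i\le b_j<b_{j'}\le y_i+2L/W$. Replace each such difference in \eqref{G} by $N_j-N_{j'}$. The result $G'_\sigma$ is an affine function of $\bm d$. Consider a point of $\X$.

\noindent$\bullet$ \textbf{Case $s<1/(4M^4)$.} Every prediction is at distance less than $1/(2M^2)$ from its response. As $2L/W<1/(2M^2)$, no observation other than $i$ has its prediction in $[y_i,y_i+2L/W]$. Hence $N_j-N_{j'}=z_{ij}-z_{ij'}$, and $G'_\sigma=G_\sigma\ge0$.

\noindent$\bullet$ \textbf{Case $s\ge1/(4M^4)$.} For each direction, the differences $N_j-N_{j'}$ are nonnegative and sum to at most $m_1$. Their coefficients have absolute value at most $M^2$. Hence $G'_\sigma\ge-M^6\ge-4M^{10}s$.

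In both cases $G'_\sigma+4M^{10}s\ge0$, so $g_\sigma=G'_\sigma+4M^{10}s+1/2$ is nonnegative on $Q$. For $\omega\in\Omega$ we have $f(\omega)\le M^2(L/W)^2=1/(64M^{12})$. At a point $(\omega,\bm d(\z),f(\omega))\in\X^d$, the first case therefore applies and \eqref{slack} holds. Proposition~\ref{prop:crit} and the estimate \eqref{final}, with $K=\ell$, complete the proof.
\end{proof}

\subsection{A growing number of factors}

The constant $C$ in $\Psi$ does not depend on $n$ or $k$. Suppose that $nk=N^{o(1)}$ and $m/n^2\to\infty$. Letting $h\to\infty$ slowly enough in Proposition~\ref{prop:lower} shows that the hull requires size $N^{(1-o(1))n}$.

Conversely, an arrangement of $N$ hyperplanes in $\R^n$ has at most $\sum_{t\le n}2^t\binom Nt\le(2N+1)^n$ relatively open faces, and they form a cover without crossings. Proposition~\ref{prop:acc} then gives a formulation of arity $n+2$ and size at most $(2N+1)^n+2N$. For $k\ge n+2$, the worst-case size in this regime is thus $N^{(1\pm o(1))n}$.

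\section{Conclusion}

The single-factor hull of \cite{DGA} extends to $n$ factors with size $O((m\ell)^n)$, and accuracy $\epsilon$ is attainable with size $O(m\ell+\epsilon^{-n})$. Neither semidefinite constraints nor other convex constraints of bounded dimension can lower the exponent $n$. The lower bounds concern worst-case features and the size of formulations, not the running time of arbitrary algorithms. It remains open whether the $o(1)$ term can be removed and whether typical data admit smaller formulations. The practical performance of \eqref{form} has not been tested.

\begin{thebibliography}{99}\small
\bibitem{ADW} A. Agarwal, M. Dud\'ik and Z. S. Wu. Fair regression: quantitative definitions and reduction-based algorithms. ICML, 2019.
\bibitem{Balas} E. Balas. Disjunctive programming. \emph{Annals of Discrete Mathematics} 5, 1979.
\bibitem{BNO} D. Bertsekas, A. Nedi\'c and A. Ozdaglar. \emph{Convex Analysis and Optimization}. Athena Scientific, 2003.
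\bibitem{CS} S. Ceria and J. Soares. Convex programming for disjunctive convex optimization. \emph{Mathematical Programming} 86, 1999.
\bibitem{CF} B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. \emph{Combinatorica} 10, 1990.
\bibitem{CCGH} S. Choi, V. Cepeda, A. G\'omez and S. Han. Rank-one convexification for quadratic optimization problems with step function penalties. arXiv:2504.16330, 2025.
\bibitem{CFGHL} S. Choi, S. Fattahi, A. G\'omez, S. Han and L. Lozano. Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815, 2026.
\bibitem{DGA} A. Deza, A. G\'omez and A. Atamt\"urk. Fair and accurate regression: strong formulations and algorithms. arXiv:2412.17116, 2024.
\bibitem{FP} H. Fawzi and P. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.
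\bibitem{GRS} O. Goldreich, D. Ron and M. Sudan. Chinese remaindering with errors. \emph{IEEE Transactions on Information Theory} 46, 2000.
\bibitem{GPT} J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research} 38, 2013.
\bibitem{Gri} D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Computational Complexity} 10, 2001.
\bibitem{HG} S. Han and A. G\'omez. Compact extended formulations for low-rank functions with indicator variables. \emph{Mathematics of Operations Research}, 2024.
\bibitem{KL} P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
\bibitem{LRS} J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC, 2015. arXiv:1411.6317.
\bibitem{Mat} J. Matou\v sek. Cutting hyperplane arrangements. \emph{Discrete \& Computational Geometry} 6, 1991.
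\bibitem{PP} N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
\bibitem{Sau} J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. arXiv:1902.06401, 2019.
\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences} 43, 1991.
\end{thebibliography}

\appendix
\section{Appendix}
\subsection{The function $D$}

Let $M=2c+1\ge3$. For $\phi:\{-1,1\}^M\to\R$, let $\phi^{\rm sym}$ be the univariate polynomial of degree at most $M$ whose value at $t\in\{0,\dots,M\}$ is the average of $\phi$ over the points with $t$ coordinates equal to $1$. Grigoriev's theorem \cite{Gri} states that
\[
(\phi^2)^{\rm sym}(M/2)\ge0\qquad\text{for every real polynomial }\phi\text{ of degree at most }c.
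\]
Following \cite[\S5.1]{LRS}, represent the functional $\phi\mapsto\phi^{\rm sym}(M/2)$ as $\E[D\phi]$. By Lagrange interpolation, at a point $\sigma$ with $t$ coordinates equal to $1$,
\[
D(\sigma)=\frac{2^M}{\binom Mt}\prod_{\substack{0\le u\le M\\ u\ne t}}\frac{M/2-u}{t-u},
\qquad\text{so}\qquad
|D(\sigma)|=\frac{(M!!)^2}{M!\,|M-2t|}\le\frac{M!!}{(M-1)!!}\le M .
\]
The functions $1$ and $(\sum_u\sigma_u)^2$ have symmetrizations $1$ and $(2t-M)^2$, whose values at $M/2$ are $1$ and $0$. This proves \eqref{D}.

\end{document}
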